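# An order barrier for accelerated Euler schemes on fixed-rank manifolds, and a retraction that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated forward Euler (AFE) scheme of Séguin, Ceruti and Kressner advances a dynamical low-rank approximation (DLRA) by passing its velocity and acceleration to a retraction. Its local error is $O(h^3)$, with a constant that may depend on the smallest retained singular value $\sigma_r$. We determine how far this estimate can be improved for vector fields that, near the current point, have bounded derivatives and a normal component of size at most $\varepsilon$.

Consider $m\times n$ matrices of rank $r\ge2$, with $m,n\ge r+p+3$ and $p\ge 3$. Every scheme that sees only the first $p$ time derivatives of the DLRA solution at the current point has worst-case local error at least of order $h^3\min\{1,\varepsilon^2/\sigma_r\}$. Thus neither more derivatives nor another retraction can improve on $h^3$ uniformly in $\sigma_r$.

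For $m,n\ge2r$, we construct a retraction with which AFE has local error $O(h\varepsilon+h^3)$, uniformly in the singular values, the rank and the matrix size. This bound fails for the SVD, KSL, KLS and orthographic retractions. For the same sizes and bounded initial values, three derivatives suffice to match the lower bound up to $O(h\varepsilon+h^4)$, with rank-dependent constants.

## 1 Introduction

This work studies the accuracy of Taylor-type integrators for dynamical low-rank approximation (DLRA) [9] in the presence of small singular values. The curvature of the manifold of rank-$r$ matrices grows like $1/\sigma_r$, and an accurate approximation usually has a small $\sigma_r$. One therefore asks for *robust* error bounds, whose constants do not depend on $\sigma_r$.

Séguin, Ceruti and Kressner [12] interpret several DLRA integrators as retractions, and use retractions to design new integrators. Their accelerated forward Euler (AFE) scheme retracts the vector $h\dot Y+\frac{h^2}2\ddot Y$, where $\ddot Y$ is the intrinsic acceleration of the DLRA solution. They prove a local error $O(h^3)$ for every second-order retraction. In their experiments, AFE tolerates small singular values but becomes unstable when the normal component of the vector field is large. This raises two questions. Can the $O(h^3)$ estimate be made robust? Can further derivatives give a robust scheme of higher order?

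We answer the second question in the negative, for all retractions at once. For any $p\ge3$, $r\ge2$ and $m,n\ge r+p+3$, Theorem 4 gives two quadratic vector fields with arbitrarily small normal components. Their DLRA solutions share $p$ derivatives at $t=0$, while their exact solutions differ by $h^3/3$ at $t=h$.

The answer to the first question depends on the retraction. It is negative for the four retractions of [12] (Propositions 12 and 13). For $m,n\ge2r$, under the usual assumptions of smoothness and a small normal component, it is positive for a new retraction (Theorem 9). This retraction agrees with the orthographic one on short tangent vectors. It yields a robust scheme even though the AFE update vector is unbounded as $\sigma_r\to0$. Theorem 10 then shows that the barrier sets in at $\sigma_r\approx\varepsilon^2$, where $\varepsilon$ bounds the normal component.

Robust bounds of first order are known for the projector-splitting and unconventional integrators [7, 3]. Bounds of higher order are known for methods that evaluate the vector field at several points per step [8, 2, 10, 6, 14], and our barrier does not apply to those methods. Retractions designed for small singular values are proposed in [4].

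The closest negative result is due to Zhang [13], who shows that Strang projector splitting is not robustly of second order. That proof also uses a pair of problems with rapidly rotating singular vectors, but it concerns a single method. Ours covers every method based on the same derivative information.

The closest positive result is the relaxed exactness of Zhang and Hu [14, §3]. It bounds the error of a projector-splitting step by the error of the supplied increment, under a rank-dependent step size restriction. It gives no robust bound for AFE, whose increment can be arbitrarily inaccurate.

**Outline.** Section 2 fixes the notation and the class of schemes. The barrier is proved in Section 3, and the schemes attaining it are constructed in Section 4. Section 5 gives counterexamples for the standard retractions, and Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Geometry of fixed-rank matrices

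We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. For matrices, $O(\cdot)$ refers to the Frobenius norm. Let $\mathcal M_r\subset\mathbb R^{m\times n}$ be the manifold of rank-$r$ matrices, and let $X=U\Sigma V^\top\in\mathcal M_r$ be a compact SVD. Tangent vectors at $X$ have the form
$$Z=UMV^\top+U_{\rm p}V^\top+UV_{\rm p}^\top,\qquad U^\top U_{\rm p}=0,\quad V^\top V_{\rm p}=0 .$$
The normal projection is $\Pi^\perp(X)B=(I-UU^\top)B(I-VV^\top)$, and $\Pi=I-\Pi^\perp$. For a normal vector $N$, the Weingarten map is [12, §4.1.2]
$$\mathcal W_X(Z,N)=NV_{\rm p}\Sigma^{-1}V^\top+U\Sigma^{-1}U_{\rm p}^\top N. \tag{1}$$

**Retractions.** A second-order retraction $\mathcal R$ is a smooth map from a neighborhood of the zero section of $T\mathcal M_r$ to $\mathcal M_r$, such that $t\mapsto\mathcal R_X(tZ)$ starts at $X$ with velocity $Z$ and zero intrinsic acceleration. Put $T=X+Z$, and let $P_T,Q_T$ be the orthogonal projectors onto the ranges of $TV$ and $T^\top U$. The SVD retraction returns a best rank-$r$ approximation of $T$. The other three retractions in [12] (see also [1]) are
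$$\mathcal R^{\rm KSL}_X(Z)=P_TT,\qquad \mathcal R^{\rm KLS}_X(Z)=P_TTQ_T,\qquad \mathcal R^{\rm ORTH}_X(Z)=TV(U^\top TV)^{-1}U^\top T. \tag{2}$$
All four are of second order.

### 2.2 DLRA and robust order

For a smooth vector field $F$ on $\mathbb R^{m\times n}$, the ambient solution $A$ and the DLRA solution $Y$ starting at $X\in\mathcal M_r$ satisfy
$$A'=F(A),\qquad Y'=\Pi(Y)F(Y),\qquad A(0)=Y(0)=X.$$
Primes denote derivatives in $\mathbb R^{m\times n}$. One AFE step returns $\mathcal R_X(Z^{\rm AFE})$, where, with all quantities evaluated at $X$,
$$Z^{\rm AFE}=h\,\Pi F+\tfrac{h^2}2\Big(\Pi\, \mathrm DF[\Pi F]+\mathcal W_X(\Pi F,\Pi^\perp F)\Big). \tag{3}$$
The expression in parentheses equals $\Pi(X)Y''(0)$ [12, §4.1.3].

We use a local form of the customary assumptions of robust error analysis [7, 8].

**Definition 1.** Let $\beta\ge1$ and $0\le\varepsilon\le1$. The field $F$ is *$(\beta,\varepsilon)$-admissible* at $X$ if, whenever $\|B-X\|\le1$,
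$$\|\mathrm D^jF(B)\|\le\beta\quad(0\le j\le3),\qquad\text{and}\qquad \|\Pi^\perp(B)F(B)\|\le\varepsilon\quad\text{if }B\in\mathcal M_r. \tag{4}$$
Derivatives are measured in the operator norms induced by $\|\cdot\|$.

**Definition 2.** A *$p$-derivative scheme* is a one-step method
$$Y_1=\Psi\big(h,X,Y'(0),\dots,Y^{(p)}(0)\big),$$
where $\Psi$ is an arbitrary map that may also depend on $\beta$ and $\varepsilon$. The scheme has *robust order* $q$ if all admissible problems satisfy
$$\|Y_1-A(h)\|\le C(h\varepsilon+h^{q+1}),\qquad 0<h\le h_0. \tag{5}$$
Here $C$ and $h_0$ may depend on $\beta,m,n,r$ and a bound for $\|X\|$, but not on $\varepsilon$ or $\sigma_r(X)$.

As in [12], order is defined through the local error. Global errors are treated in Section 4.5. With any retraction, AFE is a $2$-derivative scheme. Retracting the degree-$p$ Taylor polynomial of $\mathcal R_X^{-1}(Y(t))$ gives a $p$-derivative scheme. So does any procedure that damps or filters these Taylor coefficients after computing them.

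## 3 An order barrier

### 3.1 Euclidean analog

The mechanism is easiest to see in the system
$$x_1'=0,\quad x_2'=x_1,\quad x_3'=x_2,\quad x_4'=\pm\big(x_3-y(t)\big),\qquad x(0)=e_1 .$$
Suppose that the signal $y$ is uniformly tiny but has the expansion $y(t)=t^2/2+O(t^p)$. The solutions for the two signs then share $p$ derivatives at zero, although $x_4(h)\approx\pm h^3/6$.

Such a signal must have a large third derivative, so an equation with uniformly bounded derivatives cannot generate it. The projected equation can, because of the factor $\Sigma^{-1}$ in (1).

### 3.2 A rotating rank-one solution

Fix $p\ge3$. Let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_p)$ have distinct positive diagonal entries and $\|\Lambda\|=1$. Let $w=(1,\dots,1)^\top/\sqrt{p+1}$.

**Lemma 3.** *The rank-one problem $K'=\Pi(K)\Lambda$, $K(0)=ww^\top$, has a solution on $[0,\infty)$. There is a linear functional $\ell_0$ with*
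$$\ell_0(\Lambda)=0,\qquad \ell_0(K(s))=s^2/2+O(s^p)\quad(s\to0).$$

*Proof.* Put $z(\tau)=e^{\tau\Lambda}w$, $u=z/\|z\|$ and $K=zz^\top/\|z\|$. Then
$$\frac{dK}{d\tau}=\|z\|\big(\Lambda uu^\top+uu^\top\Lambda-uu^\top\Lambda uu^\top\big)=\|z\|\,\Pi(K)\Lambda .$$
Hence $K$ solves the problem in the time $s=\int_0^\tau\|z\|$. This time covers $[0,\infty)$, since $\|z\|\ge1$ for $\tau\geq 0$.

For $g\in\mathbb R^p$, let $\ell_g(B)=\sum_{j=1}^pg_jB_{0j}$. Then $\ell_g(\Lambda)=0$ and
$$\ell_g(K)=\frac{e^{\lambda_0\tau}}{(p+1)\|z\|}\sum_{j=1}^pg_je^{\lambda_j\tau}.$$
If this is $O(s^p)$, then $\sum_jg_j\lambda_j^i=0$ for $0\le i<p$, which forces $g=0$. The linear map from $g$ to the Taylor polynomial of degree $p-1$ of $\ell_g(K(s))$ is therefore bijective. Choose the preimage of $s^2/2$. $\square$

We set $c_p=1/\|\ell_0\|$.

### 3.3 The lower bound

**Theorem 4.** *Let $p\ge3$, $r\ge2$, $m,n\ge r+p+3$ and $\varepsilon,\sigma\in(0,1]$. There are a matrix $X\in\mathcal M_r$ with singular values $1,\dots,1,\sigma$ and two quadratic vector fields $F_\pm$, both $(15,\varepsilon)$-admissible at $X$, such that every $p$-derivative scheme satisfies*
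$$\max_\pm\|Y_1^\pm-A_\pm(h)\|\ \ge\ \frac{h^3}{6}\min\Big\{1,\frac{c_p\varepsilon^2}{\sigma}\Big\}\qquad\text{for all }h>0. \tag{6}$$
*In particular, in these dimensions no $p$-derivative scheme has robust order greater than two.*

*Proof.* We use diagonal blocks of sizes $4\times1$, $(p+1)\times(p+1)$ and $(r-2)\times(r-2)$, padded with zero rows and columns. Let $\mu=\min\{1,c_p\varepsilon^2/\sigma\}$ and
$$X=\operatorname{diag}(e_1,\sigma ww^\top,I),\qquad \Gamma=\operatorname{diag}(0,\Lambda,0),\qquad \ell(B)=\frac{\mu\sigma}{\varepsilon^2}\,\ell_0(B_{[2]}),$$
where $B_{[2]}$ is the second diagonal block of $B$. Then $\|\ell\|\le1$ and $\ell(X)=\ell(\Gamma)=0$. With the $m\times m$ matrix units $E_{ij}$, define
$$F_\pm(B)=\Big(E_{21}+E_{32}\pm\big(\mu E_{43}-\ell(B)E_{41}\big)\Big)B+\varepsilon\Gamma .$$
A left multiple of $B$ is tangent at $B$. The normal component of $F_\pm$ is therefore at most $\varepsilon$ on all of $\mathcal M_r$.

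Substitution shows that the ambient solutions are
$$A_\pm(t)=\operatorname{diag}\Big(\big(1,t,\tfrac{t^2}2,\pm\tfrac{\mu t^3}6\big)^\top,\ \sigma ww^\top+t\varepsilon\Lambda,\ I\Big),$$
along which $\ell$ vanishes. Within distance $2$ of $A_\pm([0,1])$ we have $|\ell(B)|\le2$, and the first three rows of $B$ have norm at most $7/2$. Thus $\|F_\pm\|\le15$, $\|\mathrm DF_\pm\|\le8$ and $\|\mathrm D^2F_\pm\|\le2$ there. All higher derivatives vanish, so both fields are admissible.

On block diagonal matrices the tangent projection acts blockwise, and on a nonzero $4\times1$ block it is the identity. By Lemma 3, the DLRA solutions are
$$Y_\pm(t)=\operatorname{diag}\Big(\big(1,t,\tfrac{t^2}2,\pm\xi(t)\big)^\top,\ \sigma K(\varepsilon t/\sigma),\ I\Big),$$
where $\xi(0)=0$ and
$$\xi'(t)=\frac{\mu t^2}2-\frac{\mu\sigma^2}{\varepsilon^2}\,\ell_0\big(K(\varepsilon t/\sigma)\big)=O(t^p)\qquad(t\to0).$$
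Hence $Y_+$ and $Y_-$ have the same derivatives at zero up to order $p$, and $Y_1^+=Y_1^-$. Since $\|A_+(h)-A_-(h)\|=\mu h^3/3$, the triangle inequality gives (6).

Finally, take $\sigma=c_p\varepsilon^2$ and let $\varepsilon\to0$ with $h$ fixed. Then (5) implies $h^3/6\le Ch^{q+1}$ for all $h\le h_0$, so $q\le2$. $\square$

The second blocks of $Y_\pm(t)$ and $A_\pm(t)$ differ by at most $t\varepsilon$. Since $\|\ell\|\le1$, this gives $\|Y_\pm(h)-A_\pm(h)\|\le2h\varepsilon$ for $h\le1$. The barrier therefore also holds when errors are measured against the DLRA solution.

## 4 Schemes that attain the barrier

We first show that one step of the ambient flow is, up to $O(h\varepsilon)$, a multiplication of $X$ on both sides by matrices close to the identity. We then build a retraction that returns only matrices of this form. This restriction limits the effect of the unbounded part of (3).

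### 4.1 The structure of admissible vector fields

**Lemma 5.** *Let $M,Y\in\mathbb R^{m\times n}$ and $\eta\ge0$. Suppose that all orthogonal projectors $P,Q$ satisfy*
$$\|PMQ\|^2\le\|PY\|^2+\|YQ\|^2+\eta^2. \tag{7}$$
*Then $M=LY+YR+E$ with $\|L\|_2,\|R\|_2\le1+\sqrt2$ and $\|E\|\le(2+3\sqrt2)\eta$.*

The proof uses Douglas' lemma [5]: if $B^\top B\preceq C^\top C$, then $B=DC$ for some $D$ with $\|D\|_2\le1$. The balancing of two factorizations in Step 3 is a device from operator space theory, see [11].

*Proof.* **Step 1.** Choose a maximal family of pairs $(x_i,y_i)$, with the $x_i$ orthonormal and the $y_i$ orthonormal, such that
$$(x_i^\top My_i)^2>2\big(\|Y^\top x_i\|^2+\|Yy_i\|^2\big).$$
Let $P,Q$ project onto their respective spans, and put $a^2=\|PY\|^2+\|YQ\|^2$. Summing over $i$ and using (7) gives $2a^2\le\|PMQ\|^2\le a^2+\eta^2$. Thus $a\le\eta$ and $\|PMQ\|\le\sqrt2\eta$.

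**Step 2.** Let $\Delta$ be the positive part of the symmetric matrix $M^\top PM-Y^\top Y$, and let $Q'$ project onto the range of $\Delta$. By (7),
$$\operatorname{tr}\Delta=\|PMQ'\|^2-\|YQ'\|^2\le2\eta^2 .$$
We have $(PM)^\top PM\preceq Y^\top Y+\Delta$. Douglas' lemma, applied to $Y$ stacked on $\Delta^{1/2}$, gives $PM=L_1Y+E_1$ with $\|L_1\|_2\le1$ and $\|E_1\|\le\sqrt2\eta$. By transposition, $MQ=YR_1+E_2$ with the same bounds.

**Step 3.** Put $M_0=(I-P)M(I-Q)$, $Y_1=(I-P)Y$ and $Y_2=Y(I-Q)$. Maximality in Step 1 implies
$$|x^\top M_0y|\le\sqrt2\big(\|Y_1^\top x\|\|y\|+\|x\|\|Y_2y\|\big)\qquad\text{for all }x,y. \tag{8}$$
We claim that every matrix $T\neq0$ satisfies
$$\langle M_0,T\rangle\le\sqrt2\big(\|Y_1^\top T\|_*+\|TY_2^\top\|_*\big). \tag{9}$$
For $t>0$, let $D_1=(Y_1Y_1^\top+tI)^{1/2}$ and $D_2=(Y_2^\top Y_2+tI)^{1/2}$. The SVDs of $D_1T$ and $TD_2$ give factorizations $T=B_1C_1^\top=B_2C_2^\top$, with factors of full column rank, such that
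$$\|D_1B_1\|^2=\|C_1\|^2=\|D_1T\|_*,\qquad \|B_2\|^2=\|D_2C_2\|^2=\|TD_2\|_* .$$
There is an invertible $\Theta$ with $B_2=B_1\Theta$ and $C_2=C_1\Theta^{-\top}$. Multiplying a pair $(B_i,C_i)$ on the right by an orthogonal matrix preserves the product and the displayed norms. By the SVD of $\Theta$, we may therefore assume that $\Theta$ is positive diagonal.

Now apply (8) to corresponding columns $x,y$ of $B_1,C_1$ and sum. By Cauchy–Schwarz, the products $\|D_1x\|\|y\|$ sum to at most $\|D_1T\|_*$. The products $\|x\|\|D_2y\|$ do not change on passing to the columns of $B_2,C_2$, so they sum to at most $\|TD_2\|_*$. Letting $t\to0$ proves (9).

The right side of (9) is the support function of the compact convex set
$$\{\sqrt2(Y_1R_2+L_2Y_2):\ \|L_2\|_2,\|R_2\|_2\le1\}.$$
Hence $M_0$ belongs to this set. Replacing $Y_1$ and $Y_2$ by $Y$ in the resulting representation changes it by at most $\sqrt2(\|PY\|+\|YQ\|)\le2\eta$. The identity $M=PM+MQ-PMQ+M_0$ completes the proof. $\square$

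**Proposition 6.** *Let $m,n\ge2r$, and let $F$ be $(\beta,\varepsilon)$-admissible at $X$.*

*(a) For every $Y\in\mathcal M_r$ with $\|Y-X\|\le\frac12$, there is a decomposition*
$$F(Y)=LY+YR+E,\qquad\|L\|_2,\|R\|_2\le7\beta,\quad\|E\|\le18\varepsilon .$$

*(b) For $0<h\le1/(70\beta)$, there are $G,H$ with*
$$\|G-I\|_2,\ \|H-I\|_2\le e^{7\beta h}-1\le\tfrac19,\qquad\|A(h)-GXH\|\le19h\varepsilon .$$

Part (b) is a two-sided, rank-independent counterpart of the comparison matrix in [14, Lemma 3.2]. That lemma measures the normal component in the spectral norm.

*Proof.* (a) First let $B$ have rank $k\le r$ and $\|B-X\|<1$. Choose orthonormal bases in which $B$ is supported on its leading $k\times k$ block. Let $N$ be the trailing $(m-k)\times(n-k)$ block of $F(B)$.

Select $r-k$ trailing rows and $r-k$ trailing columns, and add $tI_{r-k}$ to $B$ at their intersection. The result has rank $r$. Applying (4) and letting $t\to0$ shows that $N$, with these rows and columns deleted, has norm at most $\varepsilon$. Under a uniformly random selection, each entry survives with probability
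$$\frac{(m-r)(n-r)}{(m-k)(n-k)}\ge\frac14.$$
Hence $\|N\|\le2\varepsilon$.

Given orthogonal projectors $P,Q$, take $B=(I-P)Y(I-Q)$ and $a=\|Y-B\|$. Then $a^2\le\|PY\|^2+\|YQ\|^2$. If $a<\frac12$, the preceding estimate applies to $B$, and $PB=0$, $BQ=0$ give $\|PF(Y)Q\|\le\beta a+2\varepsilon$. If $a\ge\frac12$, then $\|PF(Y)Q\|\le\beta\le2\beta a$. In both cases,
$$\|PF(Y)Q\|^2\le8\beta^2a^2+8\varepsilon^2.$$
Apply Lemma 5 with $M=F(Y)/(\sqrt8\beta)$ and $\eta=\varepsilon/\beta$.

(b) Divide $[0,h]$ into equal steps of length $\tau$. Starting from $X_0=X$, use (a) at $X_j$ to define
$$X_{j+1}=(I+\tau L_j)X_j(I+\tau R_j)=X_j+\tau F(X_j)-\tau E_j+O(\tau^2).$$
For small $\tau$, induction shows that the iterates have rank $r$ and stay within $19\beta h+O(\tau)<\frac12$ of $X$. They are Euler iterates with defects at most $18\tau\varepsilon+O(\tau^2)$. By the discrete Gronwall inequality, the last iterate is within $18e^{\beta h}h\varepsilon+O(\tau)$ of $A(h)$.

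This iterate equals $G_\tau XH_\tau$, where both factors are within $e^{7\beta h}-1$ of the identity in the spectral norm. Pass to a convergent subsequence as $\tau\to0$. $\square$

### 4.2 The bounded orthographic retraction

Let $Z\in T_X\mathcal M_r$ have components $M,U_{\rm p},V_{\rm p}$, and put $S=\Sigma+M$. Then
$$\mathcal R_X^{\rm ORTH}(Z)=(U+U_{\rm p}S^{-1})\,S\,(V+V_{\rm p}S^{-\top})^\top .$$
We replace the two divisions by $S$ with a constrained fit.

Consider parameters $\theta=(G_1,G_2,B_1,B_2)$, where $G_1,G_2\in\mathbb R^{r\times r}$, $B_1\in\mathbb R^{m\times r}$, $B_2\in\mathbb R^{n\times r}$, $U^\top B_1=0$ and $V^\top B_2=0$. Let $\mathcal K_a$ be the convex set on which $\|G_i-I\|_2\le a$ and $\|B_i\|_2\le a$ for $i=1,2$. Define
$$\varphi_\Sigma(D)=\min_E\big\{\|E\|^2+\|(D-E)\Sigma^\top\|_*\big\},$$
$$J(\theta)=\|G_1S-\Sigma G_2\|^2+\varphi_\Sigma(U_{\rm p}-B_1S)+\varphi_{\Sigma^\top}(V_{\rm p}-B_2S^\top).$$
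The function $J$ is convex. It charges at most $\|W\|_*$ for a residual $W\Sigma^{-1}$, which is the type of term produced by (1). The *bounded orthographic retraction* is
$$\mathcal R^{\rm B}_X(Z)=(U+B_1)\,G_1^{-1}\Sigma G_2\,(V+B_2)^\top, \tag{10}$$
where $\theta$ is chosen so that
$$\theta\in\mathcal K_{1/4},\qquad J(\theta)\le2\min_{\mathcal K_{1/8}}J. \tag{11}$$

The matrix (10) always has rank $r$. Projecting $B_1$ and $B_2$ onto the ranges of $U_{\rm p}$ and $V_{\rm p}$ increases neither their norms nor $J$. After two thin QR factorizations, the size of the convex problem therefore depends only on $r$. The error bounds below hold for every choice satisfying (11).

**Proposition 7.** *The choice in (11) can be made so that $\mathcal R^{\rm B}:T\mathcal M_r\to\mathcal M_r$ is smooth. Moreover, $\mathcal R^{\rm B}_X(Z)=\mathcal R_X^{\rm ORTH}(Z)$ for $\|Z\|\le\sigma_r(X)/9$. Hence $\mathcal R^{\rm B}$ is a second-order retraction.*

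*Proof.* If $J(\theta)=0$ and $\theta\in\mathcal K_{1/4}$, then $S=G_1^{-1}\Sigma G_2$ is invertible, $B_1=U_{\rm p}S^{-1}$ and $B_2=V_{\rm p}S^{-\top}$. In this case (10) is the orthographic retraction. For $\|Z\|\le\sigma_r(X)/9$, the parameter $(I,\Sigma^{-1}S,U_{\rm p}S^{-1},V_{\rm p}S^{-\top})$ lies in $\mathcal K_{1/8}$ and has $J=0$. This proves the second assertion.

The definitions also make sense for nondiagonal $\Sigma$. Orthogonal changes of the bases $U,V$ act linearly on $\theta$ and preserve $\mathcal K_a$, $J$ and (10). We may thus work in local smooth orthonormal frames, in which $J$ and $j(X,Z)=\min_{\mathcal K_{1/8}}J$ are continuous.

Near a point with $j>0$, a minimizer at that point continues to satisfy (11). Near a point with $j=0$, keep the component $G_1$ of a minimizer fixed and take
$$\theta=(G_1,\ \Sigma^{-1}G_1S,\ U_{\rm p}S^{-1},\ V_{\rm p}S^{-\top}).$$
This choice is smooth, has $J=0$, and locally remains in $\mathcal K_{1/4}$. Since (11) is a convex condition, a partition of unity joins these local choices. $\square$

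**Proposition 8.** *Let $\|G-I\|_2,\|H-I\|_2\le\frac19$. Suppose that $Z\in T_X\mathcal M_r$ satisfies*
$$Z=\Pi(X)(GXH-X)+E+W_1\Sigma^{-1}V^\top+U\Sigma^{-1}W_2^\top, \tag{12}$$
*where $U^\top W_1=0$, $V^\top W_2=0$, $\|E\|\le\delta$ and $\|W_i\|_*\le\delta^2$. Then $\|\mathcal R_X^{\rm B}(Z)-GXH\|\le C\delta$ with an absolute constant $C$.*

*Proof.* All implied constants are absolute. Define $\bar\theta\in\mathcal K_{1/8}$ by
$$\bar G_1=(U^\top GU)^{-1},\qquad \bar G_2=V^\top HV,$$
$$\bar B_1=(I-UU^\top)GU\bar G_1,\qquad\bar B_2=(I-VV^\top)H^\top V\bar G_2^{-\top}.$$
With $\bar S=\bar G_1^{-1}\Sigma\bar G_2$, we have $GXH=(U+\bar B_1)\bar S(V+\bar B_2)^\top$. Thus (12) gives
$$S=\bar S+O(\delta),\quad U_{\rm p}=\bar B_1\bar S+W_1\Sigma^{-1}+O(\delta),\quad V_{\rm p}=\bar B_2\bar S^\top+W_2\Sigma^{-1}+O(\delta).$$
Hence $J(\bar\theta)=O(\delta^2)$, and by (11) the selected parameter also has $J(\theta)=O(\delta^2)$. In particular $G_1^{-1}\Sigma G_2=\bar S+O(\delta)$, so
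$$\mathcal R^{\rm B}_X(Z)-GXH=(B_1-\bar B_1)\bar S(V+B_2)^\top+(U+\bar B_1)\bar S(B_2-\bar B_2)^\top+O(\delta). \tag{13}$$

Put $D=(B_1-\bar B_1)\bar G_1^{-1}$, so that $\|D\|_2\le1$. Subtracting the $U_{\rm p}$-residuals of $\theta$ and $\bar\theta$ yields
$$(B_1-\bar B_1)\bar S=D\Sigma\bar G_2=\tilde E+\tilde W\Sigma^{-1},\qquad\|\tilde E\|=O(\delta),\quad\|\tilde W\|_*=O(\delta^2).$$
Taking the inner product with $D\Sigma$ cancels $\Sigma^{-1}$:
$$\tfrac89\|D\Sigma\|^2\le\langle D\Sigma\bar G_2,D\Sigma\rangle=\langle\tilde E,D\Sigma\rangle+\langle\tilde W,D\rangle\le\|\tilde E\|\|D\Sigma\|+\|\tilde W\|_* .$$
It follows that $D\Sigma=O(\delta)$, and the first term in (13) is $O(\delta)$. The second term is treated in the same way, with $D=(B_2-\bar B_2)\bar G_2^\top$ and with $\bar G_1^{-\top}$ in place of $\bar G_2$. $\square$

### 4.3 A robust AFE scheme

**Theorem 9.** *Let $m,n\ge2r$, let $F$ be $(\beta,\varepsilon)$-admissible at $X\in\mathcal M_r$, and let $0<h\le1/(70\beta)$. Then*
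$$\big\|\mathcal R_X^{\rm B}(Z^{\rm AFE})-A(h)\big\|\le C\,(h\varepsilon+\beta^3h^3)$$
*with an absolute constant $C$.*

*Proof.* Let $N=\Pi^\perp(X)F(X)$, and write $F(X)=LX+XR+E$ as in Proposition 6(a). The components of $\Pi(X)F(X)$ satisfy
$$NV_{\rm p}=NR^\top V\Sigma+NE^\top U,\qquad U_{\rm p}^\top N=\Sigma U^\top L^\top N+V^\top E^\top N .$$
By (1),
$$\tfrac{h^2}2\mathcal W_X(\Pi F,N)=\tfrac{h^2}2\big(NR^\top VV^\top+UU^\top L^\top N\big)+W_1\Sigma^{-1}V^\top+U\Sigma^{-1}W_2^\top,$$
where $W_1=\frac{h^2}2NE^\top U$ and $W_2=\frac{h^2}2N^\top EV$. The first term has norm at most $7\beta h^2\varepsilon$. Also $U^\top W_1=0$, $V^\top W_2=0$ and
$$\|W_i\|_*\le\tfrac{h^2}2\|N\|\|E\|\le9h^2\varepsilon^2.$$

Since $\|A'''\|\le2\beta^3$ and $\|\mathrm DF[N]\|\le\beta\varepsilon$, the sum of the remaining terms of (3) differs from $\Pi(X)(A(h)-X)$ by at most $\beta^3h^3/3+\beta h^2\varepsilon/2$. With $G,H$ from Proposition 6(b), the vector $Z^{\rm AFE}$ therefore satisfies (12) for $\delta=20h\varepsilon+\beta^3h^3$. Proposition 8 gives the result. $\square$

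### 4.4 A scheme with three derivatives

We now show that the factor $\varepsilon^2/\sigma$ in (6) is the correct one. For $\varepsilon>0$, define a $3$-derivative scheme as follows.

1. If $\sigma_r(X)\le\varepsilon^2$, put $\tilde Y=\mathcal R_X^{\rm B}(Z^{\rm AFE})$.
2. Otherwise, split the SVD as $X=X_1+X_2$, where $X_1=U_1\Sigma_1V_1^\top$ contains the singular values larger than $\varepsilon$. Using the retraction for the rank of $X_1$, put
$$\tilde Y=\mathcal R^{\rm B}_{X_1}(Z)+X_2,\qquad Z=\Pi(X_1)\Big(hY'(0)+\tfrac{h^2}2Y''(0)+\tfrac{h^3}6Y'''(0)\Big).$$
If $X_1=0$, put $\tilde Y=X$.
3. Obtain $Y_1$ from $\tilde Y$ by replacing each of its first $r$ singular values $\sigma_i$ with $\max\{\sigma_i,h\varepsilon\}$.

The last step is a standard regularization. It ensures rank $r$ and is used for the global bound in Section 4.5.

**Theorem 10.** *Under the assumptions of Theorem 9, suppose also that $\varepsilon>0$ and $\|X\|\le\beta$. Then this scheme satisfies*
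$$\|Y_1-A(h)\|\le C_{\beta,r}\Big(h\varepsilon+h^4+h^3\min\Big\{1,\frac{\varepsilon^2}{\sigma_r(X)}\Big\}\Big).$$

*Proof.* Implied constants depend only on $\beta$ and $r$. Step 3 changes $\tilde Y$ by at most $\sqrt r\,h\varepsilon$, and Theorem 9 covers the case of Step 1. We may thus assume $\nu:=\varepsilon^2/\sigma_r(X)<1$. Set
$$\omega=\nu+h+\varepsilon/h,\qquad P=I-UU^\top,\qquad Q=I-VV^\top,\qquad N(t)=F(Y(t))-Y'(t).$$
Functions without an argument are evaluated at $t=0$. By Proposition 6(a), $Y'=LX+XR+E$ with $E=O(\varepsilon)$, and $N=O(\varepsilon)$.

*The ambient acceleration.* Write $G=I+G_0$ and $H=I+H_0$ in Proposition 6(b), so that $\|G_0\|_2,\|H_0\|_2=O(h)$. Taylor's formula gives
$$G_0X+XH_0+G_0XH_0=h(LX+XR)+\tfrac{h^2}2A''+O(h^2\omega), \tag{14}$$
and, to first order,
$$G_0X+XH_0=h(LX+XR)+O(h^2+h\varepsilon).$$
Multiplying the latter relation on the left by $P$ gives $PG_0X=hPLX+O(h^2+h\varepsilon)$. Multiplying it by $PG_0$ then gives
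$$PG_0XH_0=h^2PLXR+PG_0(hL-G_0)X+O(h^2\omega).$$
We multiply (14) by $P$ and insert this identity to obtain
$$PA''=2PLXR+KX+O(\omega), \tag{15}$$
where $K=2h^{-2}P(I-G_0)(G_0-hL)$ satisfies $\|K\|_2=O(1/h)$.

*The second derivative.* Differentiating $Y(t)^\top N(t)=0$ yields
$$X^\top N'=-X^\top L^\top N-E^\top N. \tag{16}$$
Multiplication by $\Sigma^{-1}V^\top$ gives $U^\top N'=O(\varepsilon+\nu)$, and multiplication by $\Sigma_1^{-1}V_1^\top$ gives $U_1^\top N'=O(\varepsilon)$. By transposition, the same bounds hold for $N'V$ and $N'V_1$. Since $Y''=A''-N'+O(\varepsilon)$, we get
$$\Pi(X_1)(Y''-A'')=O(\varepsilon). \tag{17}$$

It remains to bound $PN'Q$. Near $t=0$, the rank-$r$ curve $Y(t)$ satisfies $PYQ=PYV(U^\top YV)^{-1}U^\top YQ$. Differentiating twice gives
$$PY''Q=2P(LX+E)V\Sigma^{-1}U^\top(XR+E)Q=2PLXRQ+O(\varepsilon+\nu).$$
Comparison with (15), using $XQ=0$, shows that $PN'Q=O(\omega)$. Therefore $N'=O(\omega)$ and $Y''-A''=O(\omega)$.

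*The third derivative.* The chain rule now gives $Y'''=A'''-N''+O(\omega)$. By (16) and (15), respectively,
$$Y'^\top N'=X^\top L^\top N'-R^\top X^\top L^\top N+O(\varepsilon\omega),$$
$$Y''^\top N=2R^\top X^\top L^\top N+X^\top K^\top N+O(\varepsilon\omega).$$
In the identity $X^\top N''=-2Y'^\top N'-Y''^\top N$, the terms containing $R$ cancel. This leaves
$$X^\top N''=-X^\top\big(2L^\top N'+K^\top N\big)+O(\varepsilon\omega).$$
Since $\|\Sigma_1^{-1}\|_2\le1/\varepsilon$, it follows that $U_1^\top N''=O(\omega)$. The transposed argument gives $N''V_1=O(\omega)$, so
$$\Pi(X_1)(Y'''-A''')=O(\omega). \tag{18}$$

*The error of the step.* We have $\Pi(X_1)(Y'-A')=0$. Together with (17) and (18), this gives
$$Z=\Pi(X_1)(A(h)-X)+O(\delta),\qquad \delta=h\varepsilon+h^4+h^3\nu.$$
Since $\|X_2\|\le\sqrt r\,\varepsilon$, Proposition 6(b) also gives $A(h)=GX_1H+X_2+O(h\varepsilon)$. This settles the case $X_1=0$. Otherwise, $Z=\Pi(X_1)(GX_1H-X_1)+O(\delta)$, and Proposition 8 at $X_1$ yields $\tilde Y=A(h)+O(\delta)$. $\square$

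### 4.5 Global errors

**Corollary 11.** *Let $A$ solve $A'=F(A)$ on $[0,T]$, and suppose that (4) holds at all points within distance $2$ of this trajectory. Let $m,n\ge2r$, $h\le1/(70\beta)$ and $Y_0\in\mathcal M_r$. Write $e_k=\|Y_k-A(kh)\|$ for $kh\le T$. The bounds in (a) and (b) hold whenever their right sides are at most $1$.*

*(a) AFE with $\mathcal R^{\rm B}$ satisfies $\max_ke_k\le e^{\beta T}\big(e_0+CT(\varepsilon+\beta^3h^2)\big)$, with an absolute constant $C$.*

*(b) If $\varepsilon>0$ and $\|A(t)\|\le\beta-1$ on $[0,T]$, the scheme of Section 4.4 satisfies $\max_ke_k\le C_{\beta,r,T}(e_0+\varepsilon+h^3)$.*

*(c) If also $p\ge3$, $r\ge2$ and $m,n\ge r+p+3$, then no $p$-derivative scheme satisfies (b) for all $\beta$ and $T$ with $h^3$ replaced by $h^q$, $q>3$.*

*Proof.* While $e_k\le1$, the field is admissible at $Y_k$. Gronwall's inequality then gives $e_{k+1}\le e^{\beta h}e_k+d_k$, where $d_k$ is the local error at $Y_k$. Induction and Theorem 9 prove (a).

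In (b), Theorem 10 gives $d_0=O(h\varepsilon+h^3)$. For $k\ge1$ we have $\sigma_r(Y_k)\ge h\varepsilon$, and hence $d_k=O(h\varepsilon+h^4)$. The same induction applies.

The fields in the proof of Theorem 4 satisfy the hypotheses of (b) with $T=1$, $e_0=0$ and $\beta$ depending only on $r$. For $\sigma=c_p\varepsilon^2$, one of them has $e_1\ge h^3/6$. Letting $\varepsilon\to0$ proves (c). $\square$

## 5 AFE with the standard retractions

Theorem 9 depends on how the retraction acts on long tangent vectors. We show that it fails for the four retractions of Section 2.1. Both examples are differential Lyapunov equations, the class used for the experiments in [12, §5.1].

### 5.1 Lyapunov equation without source

Let $m=n=4$, $r=2$ and $X=\operatorname{diag}(1,\sigma,0,0)$. Take $F(B)=\Omega B+B\Omega^\top$ with $\Omega=(e_2+e_3)e_1^\top+e_2e_3^\top$. This field is exactly tangent, so $\varepsilon=0$.

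**Proposition 12.** *Let $0<h\le\frac12$ and $\sigma_*=h^3+h^4/4$. With the orthographic retraction, the local error of AFE is unbounded as $\sigma\to\sigma_*$. With the SVD, KSL or KLS retraction, it is at least $h^2/2$ at $\sigma=\sigma_*$.*

*Proof.* We omit the fourth row and column, which vanish. With $u=(1,h+h^2/2,h)^\top$, we have $A(h)=uu^\top+\sigma e_2e_2^\top$, whose $(3,3)$ entry is $h^2$. Formula (3) gives
$$T=X+Z^{\rm AFE}=uu^\top+\begin{pmatrix}0&0&0\\0&\sigma-\sigma_*&-h^3/2\\0&-h^3/2&-h^2\end{pmatrix},\qquad T_{33}=0 .$$
The orthographic retraction has $(3,3)$ entry $h^2+h^6/(4(\sigma-\sigma_*))$, which proves the first assertion.

At $\sigma=\sigma_*$, the first two columns of the symmetric matrix $T$ span a space containing $e_3$. By (2), the KSL and KLS retractions therefore have $(3,3)$ entry zero. Finally, $\sigma_3(T)\le h^3/2$, so the $(3,3)$ entry of the SVD retraction has modulus at most $h^3/2$. $\square$

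### 5.2 Constant source

Let $m=n=2$, $r=1$ and $X=\sigma e_1e_1^\top$. Take the constant field $F=\frac\varepsilon2\begin{pmatrix}1&1\\0&1\end{pmatrix}$, which is $(1,\varepsilon)$-admissible.

**Proposition 13.** *For every $h>0$ and $\varepsilon\in(0,1]$, the local error of AFE tends to infinity as $\sigma\to0$, with each of the four retractions.*

*Proof.* Put $b=h\varepsilon/2$, $s=\sigma+b$ and $\kappa=b^2/(2\sigma)$. By (1) and (3),
$$X+Z^{\rm AFE}=\begin{pmatrix}s&b\\\kappa&0\end{pmatrix}.$$
The SVD retraction has norm at least $\kappa$. So do the KSL and orthographic retractions, which preserve the first column. The KLS retraction has norm
$$\frac{s(s^2+b^2+\kappa^2)}{\sqrt{s^2+\kappa^2}\sqrt{s^2+b^2}}\ge\frac\kappa{\sqrt2}.$$
As $\sigma\to0$, we have $\kappa\to\infty$, while $A(h)=X+hF$ stays bounded. $\square$

These examples are consistent with the error estimate in [12], which keeps $X$ fixed as $h\to0$. They show that the robustness observed in the experiments there does not hold in general.

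## 6 Conclusion

For $r\ge2$, $p\ge3$ and $m,n\ge\max\{2r,r+p+3\}$, the best robust order of a $p$-derivative scheme is exactly two. AFE attains it with the bounded orthographic retraction. Up to terms $O(h\varepsilon+h^4)$, the best worst-case local error is of order $h^3\min\{1,\varepsilon^2/\sigma_r\}$. On a uniform grid, the best robust exponent for the maximal global error is three.

The barrier concerns derivatives of the DLRA solution at a single point. It does not cover multistage methods, including the projected Ralston–Hermite scheme of [12], or Taylor expansions of the ambient solution. The global lower bound comes from the first step, so it does not cover schemes with a separate starting procedure.

We have not tested the new retraction numerically and make no claim about its speed. It remains open whether a closed formula can replace the convex problem while keeping the constant in Theorem 9 independent of the rank.
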